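# A Distribution-Free Law for the Spectrum of Gram Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that one self-consistent equation describes the spectrum of the Gram matrix of independent observations, for any kernel and input distribution whose integral operator has finite trace. At every sample size and every spectral scale, the equation gives the expected effective dimension to within a factor of three, and its relative error is controlled by an explicit fourth moment. For the eigenvalue distribution, we prove that the equation is asymptotically exact if and only if a Lindeberg condition holds. In particular, isotropic vectors in $\mathbb R^p$ obey the Marchenko–Pastur law if and only if $\|z\|^2/p\to1$ in probability and $p\,P(|\langle z,z'\rangle|>\varepsilon p)\to0$ for every $\varepsilon>0$. For the Gaussian kernel with Gaussian inputs, we also locate the rank at which the Gram spectrum leaves that of the integral operator.

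## 1 Introduction

A kernel method sees a sample through its Gram matrix

$$K_{ij}=\langle x_i,x_j\rangle,\qquad 1\le i,j\le N,$$

where $x_1,\dots,x_N$ are the images of the observations in feature space. We take them to be independent copies of a random vector $x$. The eigenvalues of $K$ determine the degrees of freedom of regularized estimators, and they control the error of incomplete Cholesky decomposition (Epperly, 2026, Gilles, 2026). We would like to predict them from the distribution of $x$.

The classical prediction is $N$ times the spectrum of the integral operator, or equivalently of $T=E[x\otimes x]$. Bach and Jordan (2001, Appendix C) based the running time of kernel independent component analysis on this prediction, and asked how accurate it is. Their simulations showed close agreement up to a rank $k_0(N)$, followed by much faster decay. The available theory gives absolute errors (Koltchinskii and Giné, 2000), relative errors under conditions on the eigenfunctions (Braun, 2006, Barzilai and Shamir, 2024), and upper bounds for smooth kernels (Belkin, 2018).

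Random matrix theory supplies a second prediction, the equation of Marchenko and Pastur (1967). Its general versions rest on concentration of the quadratic forms $\langle x,Cx\rangle$ (Bai and Zhou, 2008, Yaskov, 2016, Cheng and Montanari, 2024, Misiakiewicz and Saeed, 2024). Feature vectors need not have this property.

Both predictions depend only on $T$, and no such prediction can be right in general. If we replace $x$ by $x/\sqrt\pi$ with probability $\pi$ and by zero otherwise, then $T$ is unchanged, but the expected rank of $K$ is at most $\pi N$.

In this paper we let the distribution be reweighted. Given a scale $\eta>0$, we look for a weight function $w$ such that

$$w(x)=\frac1{1+\langle x,A^{-1}x\rangle},\qquad A=\eta I+N\,E[w(x)\,x\otimes x].\tag{1}$$

The prediction for $\operatorname{tr}K(K+\eta I)^{-1}$ is then $N E[1-w(x)]$. An equation of this form was derived by Malzahn and Opper (2002) through a nonrigorous replica approximation, and it is known rigorously for special models (see Section 6). Our contribution is to determine its validity for arbitrary distributions.

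We prove three things about it. First, the prediction is always within a factor of three of the true expectation (Theorem 2). Second, its relative error is small whenever a certain fourth moment is small, uniformly in $\eta$ (Theorem 3). Third, the predicted eigenvalue distribution is asymptotically correct exactly when a typical row of $K$ has no large off-diagonal entry, after a negligible set of points and directions has been discarded (Theorem 4). This last condition plays the role of Lindeberg's condition in the central limit theorem. It yields an explicit characterization of the Marchenko–Pastur law (Theorem 5).

Section 2 collects the tools we need. Section 3 contains the finite-sample results, and Section 4 the necessary and sufficient conditions. In Section 5 we find $k_0(N)$ in the Gaussian example of Bach and Jordan, and in Section 6 we discuss related work.

## 2 Background

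### 2.1 Gram matrices and integral operators

Throughout, $x$ takes values in a real separable Hilbert space $\mathcal F$ and $E\|x\|^2<\infty$. The vectors $x$ and $y$ are independent copies, independent of the sample. We write $E_x$ for expectation over $x$ alone, $\preceq$ for the semidefinite order, and $\|\cdot\|_1$ for the trace norm.

The matrix $K$ has the same nonzero eigenvalues as $S_N$, where $S_n=\sum_{i\le n}x_i\otimes x_i$. For a measurable $v:\mathcal F\to[0,1]$, let $T_v=E[v(x)\,x\otimes x]$. Its nonzero eigenvalues are those of the integral operator of the kernel when the input density is multiplied by $v$.

### 2.2 Effective dimension and leverage

For a positive semidefinite trace-class operator $S$, the *effective dimension* at scale $\eta$ is $h(S)=\operatorname{tr}S(S+\eta I)^{-1}$. As a function of $\eta$, it determines the nonzero spectrum. It also measures the best tradeoff between rank and precision, since

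$$h(K)\le\min_M\Big\{M+\eta^{-1}\sum_{j>M}\lambda_j(K)\Big\}\le2h(K).$$

For $R\succeq0$, the derivative of $h(S+tR)$ is $\eta\operatorname{tr}R(S+tR+\eta I)^{-2}$, which lies between $0$ and $\operatorname{tr}R(S+\eta I)^{-1}$. Hence $h$ is monotone and

$$h(R)\le h(S+R)\le h(S)+\operatorname{tr}R(S+\eta I)^{-1}.\tag{2}$$

The *leverage scores* are the diagonal entries $H_{ii}\in[0,1]$ of $K(K+\eta I)^{-1}$. Put $u_S(x)=1/(1+\langle x,(S+\eta I)^{-1}x\rangle)$ and $S^{(i)}=S_N-x_i\otimes x_i$. The Sherman–Morrison formula gives

$$H_{ii}=\langle x_i,(S_N+\eta I)^{-1}x_i\rangle=1-u_{S^{(i)}}(x_i).$$

Therefore

$$d_N:=Eh(K)=N\,E[1-u_{S_{N-1}}(x)].\tag{3}$$

The same formula gives $0\le h(S_N)-h(S^{(i)})\le H_{ii}$. By the Efron–Stein inequality, $\operatorname{var}h(K)\le d_N$, so $h(K)$ is close to its mean whenever that mean is large.

### 2.3 Fourth moments of inner products

For bounded independent random vectors $a,b$ and bounded operators $C_1,\dots,C_4$,

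$$E\prod_{l=1}^4\langle a,C_lb\rangle=\big\langle Ea^{\otimes4},(C_1\otimes\cdots\otimes C_4)\,Eb^{\otimes4}\big\rangle.\tag{4}$$

We use this identity in two ways. If $a$ and $b$ have the same law, then (4) is nondecreasing in each $C_l$ when all four are positive semidefinite. Also, with primes denoting independent copies, the Cauchy–Schwarz inequality gives

$$E\langle a,Cb\rangle^4\le\|C\|^4\,\big(E\langle a,a'\rangle^4\big)^{1/2}\big(E\langle b,b'\rangle^4\big)^{1/2}.\tag{5}$$

Inequality (5) is our substitute for concentration of quadratic forms.

## 3 The reweighted integral operator

### 3.1 The self-consistent equation

We first check that Eq. (1) is well posed. Write $\ell_v(x)=\langle x,(\eta I+NT_v)^{-1}x\rangle$.

**Theorem 1** *Eq. (1) has a unique solution $w:\mathcal F\to(0,1]$. For every measurable $v:\mathcal F\to[0,1]$,*

$$E|v-w|\le E|v(1+\ell_v)-1|.\tag{6}$$

**Proof** The map $v\mapsto1/(1+\ell_v)$ preserves order. Its iterates from $v=0$ increase, and by dominated convergence their limit $w$ is a solution.

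Let $U=\{v>w\}$. We have $NE[v\ell_v1_U]=\operatorname{tr}R(R+C)^{-1}$, with $R=NT_{v1_U}$ and $C=\eta I+NT_{v1_{U^c}}$. This trace decreases with $C$. It increases with $R$, because it is the effective dimension of $C^{-1/2}RC^{-1/2}$ at scale one. Consequently

$$E[v\ell_v1_U]\ge E[w\ell_w1_U]=E[(1-w)1_U],$$

which says that $E[(v-w)1_U]\le E[(v(1+\ell_v)-1)1_U]$. On $U^c$ the same argument gives the reverse inequality. Together these prove (6). In particular, two solutions agree almost surely. They then have the same $A$, and so agree everywhere. ■

The predicted effective dimension is

$$D=NE[1-w]=NE[w\ell_w]=h(NT_w).$$

It is convenient to introduce normalized features and their kernel,

$$\xi(x)=\sqrt{w(x)}\,A^{-1/2}x,\qquad\kappa(x,y)=\langle\xi(x),\xi(y)\rangle.$$

With $\Sigma=NE[\xi\otimes\xi]=I-\eta A^{-1}$, we have

$$\|\xi\|^2=1-w\le1,\qquad\Sigma\preceq I,\qquad N^2E\kappa^2=\operatorname{tr}\Sigma^2\le\operatorname{tr}\Sigma=D\le N.\tag{7}$$

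### 3.2 Accuracy for every distribution

**Theorem 2** *For every distribution, every $N\ge1$ and every $\eta>0$, we have $D/3\le d_N\le3D$.*

**Proof** Let $R$ be the sum of $x_i\otimes x_i$ over the indices with $\ell_w(x_i)\le1$. Their leverage scores sum to $\operatorname{tr}R(S_N+\eta I)^{-1}\le h(R)$, and by (2) we have $h(R)\le D+\operatorname{tr}RA^{-1}$. Each remaining score is at most one. Since $\min(1,\ell)\le2\ell/(1+\ell)$,

$$d_N\le D+NE\min(1,\ell_w)\le3D.$$

For the other bound we exchange the roles of sample and population. Condition on $S=S_{N-1}$, and let $\ell(x)=\langle x,(S+\eta I)^{-1}x\rangle$ and $R=NT_{w1_{\{\ell\le1\}}}$. Then $\operatorname{tr}RA^{-1}\le h(R)$, so by (2),

$$D\le NE_x1_{\{\ell>1\}}+h(R)\le h(S)+NE_x\min(1,\ell).$$

Taking expectations and using (3) gives $D\le d_{N-1}+2d_N\le3d_N$. ■

Some constant is necessary. If $x$ is uniform on $N$ orthonormal vectors and $\eta\to0$, then $d_N/D\to1-(1-1/N)^N$. In this example a typical row of $K$ has, with probability bounded away from zero, an off-diagonal entry as large as its diagonal entry. We show next that such entries are the only obstruction.

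### 3.3 Relative error

Define

$$Q=N^2E\,\kappa(x,y)^4,\qquad\theta=Q/D.$$

Both are deterministic. We leave aside the trivial case $x=0$ almost surely, so that $0<\theta\le1$.

**Theorem 3** *There is a universal constant $C$ such that, for every distribution, every $N\ge1$ and every $\eta>0$,*

$$|d_N-D|\le E\sum_{i=1}^N\big|H_{ii}-(1-w(x_i))\big|\le C\big(\theta^{1/10}+N^{-1/2}\big)D.$$

Two bounds show the range of this theorem. By (7), $\theta\le E(1-w)^2/E(1-w)$, which covers the classical regime of small leverage. By (5) applied to $\sqrt w\,x$, we have $Q\le\eta^{-4}N^2E\langle x,y\rangle^4$. This covers high-dimensional regimes, where leverage is of order one but distinct observations are nearly orthogonal.

**Proof** The first inequality is immediate. For the second, we gradually replace the operator $NT_w$ by observations.

*Step 1: interpolation.* Let $\nu(s)$ be a Poisson process of rate $N$, independent of the sequence $(x_i)$, with arrival times $s_i$. For $0\le s\le1$, put

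$$Y_s=S_{\nu(s)},\qquad B_s=\eta I+(1-s)NT_w+Y_s,\qquad G_s=A^{1/2}B_s^{-1}A^{1/2}.$$

Then $G_0=I$. Since $B_s\succeq(1-s)A$, we have the deterministic bound $\|G_s\|\le1/(1-s)$ for $s<1$. Define

$$r_s(x)=w(x)\big(1+\langle x,B_s^{-1}x\rangle\big)=w(x)+\langle\xi(x),G_s\xi(x)\rangle,\qquad q_s(x,y)=\langle\xi(x),G_s\xi(y)\rangle^2.$$

Eq. (1) says that $r_0=1$. We will bound $e(s)=NE|r_s(x)-1|$.

Between arrivals, $dG_s/ds=G_s\Sigma G_s$. When a point $y$ arrives, $G$ decreases by $G\xi(y)\otimes G\xi(y)/r(y)$. Thus $r(x)$ increases at rate $NE_yq(x,y)$ and jumps down by $q(x,y)/r(y)$. It follows that

$$r_s(x)-1=M_s(x)+\sum_{s_i\le s}q_{s_i-}(x,x_i)\Big(1-\frac1{r_{s_i-}(x_i)}\Big),\tag{8}$$

where

$$M_s(x)=\int_0^sNE_yq_t(x,y)\,dt-\sum_{s_i\le s}q_{s_i-}(x,x_i).$$

For fixed $x$ and $s<1$, this is a compensated Poisson integral with bounded integrand. Its second moment is $\int_0^sNEq_t(x,y)^2dt$.

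*Step 2: the error for $s<1$.* By (7), $NE_xq_t(x,y)\le\|G_t\xi(y)\|^2\le r_t(y)/(1-t)$. Hence

$$NE_x\Big[q_t(x,y)\Big|1-\frac1{r_t(y)}\Big|\Big]\le\frac{|r_t(y)-1|}{1-t}.\tag{9}$$

The possibly small denominator $r_t(y)$ has cancelled. With $m(s)=NE|M_s(x)|$, Eqs. (8) and (9) give

$$e(s)\le m(s)+\int_0^s\frac{e(t)}{1-t}\,dt.\tag{10}$$

To bound $m$, apply (5) conditionally on $G_t$, with $a=\xi(x)/\|\xi(x)\|^{1/2}$ and $b=\xi(y)$. Ratios are taken to be zero when $\xi(x)=0$, in which case $M_s(x)=0$. Since $N^2E\langle a,a'\rangle^4\le N^2E\kappa^2\le D$, we get

$$N^2E\frac{q_t(x,y)^2}{\|\xi(x)\|^2}\le\frac{\sqrt{DQ}}{(1-t)^4}.$$

By the Cauchy–Schwarz inequality,

$$m(s)^2\le NE\|\xi\|^2\cdot NE\frac{M_s(x)^2}{\|\xi(x)\|^2}\le\frac{D^2\sqrt\theta}{(1-s)^3}.$$

If $Z(s)$ denotes the integral in (10), then $((1-s)Z)'=e-Z\le m$. Integrating and substituting back into (10),

$$e(s)\le3D\,\theta^{1/4}(1-s)^{-3/2}.\tag{11}$$

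*Step 3: removing the rest of the operator.* Let $s=1-\delta$ with $0<\delta\le1/2$. Put $u=u_{Y_s}(x)$ and $\bar u=w(x)/r_s(x)$. Then $u\le\bar u\le1$ and $|\bar u-w|=\bar u|r_s-1|\le|r_s-1|$.

The Poisson version of (3), which is the Mecke formula (Last and Penrose, 2017), gives

$$sNE[1-u]=Eh(Y_s),\qquad sNE[1-\bar u]=E\operatorname{tr}Y_sB_s^{-1}.$$

By monotonicity,

$$h(Y_s)\le h(Y_s+\delta NT_w)=\operatorname{tr}Y_sB_s^{-1}+\delta NE_x[r_s-w].$$

Thus $sNE[\bar u-u]\le\delta(D+e(s))$, and

$$NE|u-w|\le2e(s)+2\delta D.\tag{12}$$

It remains to replace $\nu=\nu(s)$ by $N-1$. The variable $u_{S_n}(x)$ is nondecreasing in $n$, and so is $(n+1)E[1-u_{S_n}(x)]=d_{n+1}$. These two facts imply, for every $n\ge0$,

$$NE|u_{S_n}(x)-u_{S_{N-1}}(x)|\le d_N\frac{|n+1-N|}{n+1}.$$

Now $E(\nu+1)^{-2}\le8/N^2$ and $E(\nu+1-N)^2\le2N+\delta^2N^2$. By the Cauchy–Schwarz inequality and Theorem 2, the replacement costs at most $12(\delta+N^{-1/2})D$. The expectation in the theorem equals $NE|u_{S_{N-1}}(x)-w(x)|$, so the result follows from (11) and (12) with $\delta=\theta^{1/10}/2$. ■

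## 4 A Lindeberg theorem for Gram matrices

We now pass from a single scale to the eigenvalue distribution $\hat\mu_N=N^{-1}\sum_j\delta_{\lambda_j(K)}$.

### 4.1 The predicted spectrum

**Lemma 1** *There is a unique probability measure $\mu_N$ on $[0,\infty)$ such that*

$$\int\frac{\lambda}{\lambda+\eta}\,d\mu_N(\lambda)=\frac{D(\eta)}N\qquad\text{for all }\eta>0.$$

*Its mean is at most $E\|x\|^2$. Suppose that $x$ is replaced by $1_U(x)\,\Pi x$, where $U$ is measurable and $\Pi$ projects onto the orthogonal complement of a subspace $V$. Then the distribution function of $\mu_N$ changes by at most $P(x\notin U)+\dim V/N$.*

**Proof** Let $g$ be uniform on the unit sphere of $\mathbb R^n$, independent of $x$, and take $nN$ samples of $x\otimes g$. For this model, Eq. (1) is solved by the weight $w(x)$ and the operator $A\otimes I$. The predicted dimension is $nD$, and the value of $\theta$ is at most $3/n$, because $E\langle g,g'\rangle^4\le3/n^2$.

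By Theorem 3, the integral of $\lambda/(\lambda+\eta)$ against the expected eigenvalue distribution of this model tends to $D(\eta)/N$ as $n\to\infty$. These distributions all have mean $E\|x\|^2$, so they are tight. By uniqueness of the Stieltjes transform, they converge weakly to a measure $\mu_N$ as stated.

The replacement changes the data matrix of this model by a matrix of expected rank at most $nNP(x\notin U)+n\dim V$. Interlacing of singular values gives the last claim. ■

### 4.2 Log-determinants

To prove that a condition is necessary, we need an expression for the error that has a sign. The log-determinant provides one. Let $\psi(r)=r-1-\log r\ge0$. For $v:\mathcal F\to(0,1]$ with $E|\log v|<\infty$, define

$$J_\eta(v)=\log\det(I+NT_v/\eta)+NE\psi(v).$$

The weight $w$ is admissible, since $w\ge1/(1+\|x\|^2/\eta)$.

**Lemma 2** *For every admissible $v$,*

$$J_\eta(v)-J_\eta(w)\ge\tfrac N2E(v-w)^2.\tag{13}$$

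*Moreover,*

$$J_\eta(w)=N\int\log(1+\lambda/\eta)\,d\mu_N=E\log\det(I+Y_1/\eta)+\int_0^1NE\psi(r_s(x))\,ds.\tag{14}$$

**Proof** The operator

$$A^{-1/2}(\eta I+NT_v)A^{-1/2}=I+NE[(v/w-1)\,\xi\otimes\xi]$$

has an orthonormal eigenbasis $(f_j)$. Since $NE\langle\xi,f_j\rangle^2\le1$, each eigenvalue is an average of the values of $v/w$ and of $1$. By Jensen's inequality, its logarithm is at least $NE[\langle\xi,f_j\rangle^2\log(v/w)]$. Summing over $j$, the difference of the two log-determinants is at least $NE[(1-w)\log(v/w)]$. (This is a form of the Ball–Barthe determinant inequality; see Barthe, 1998.) Hence

$$J_\eta(v)-J_\eta(w)\ge NE[v-w+w\log(w/v)],$$

which implies (13) because $v,w\le1$.

Let $F(\eta)=\min_vJ_\eta(v)$. The derivative $\partial_\eta J_\eta(v)=-h(NT_v)/\eta$ is locally bounded, uniformly in $v$. So $F$ is locally Lipschitz, and $F'(\eta)=-D(\eta)/\eta$ wherever $F$ is differentiable. Also $0\le F(\eta)\le J_\eta(1)\to0$ as $\eta\to\infty$. Integrating gives the first equality in (14).

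Finally, the drift and jumps of $B_s$ give

$$\frac d{ds}E\log\det(B_s/\eta)=NE\big[\log(r_s/w)-(r_s-w)\big]=NE\psi(w)-NE\psi(r_s).$$

Integrating over $[0,1]$ gives the second equality. ■

Adding a point $x$ increases the log-determinant by at most $\|x\|^2/\eta$. Therefore $Y_1$ may be replaced by $K$ in (14), with an error of at most $\sqrt N\,E\|x\|^2/\eta$.

### 4.3 Necessary and sufficient conditions

From now on the space $\mathcal F$ and the distribution of $x$ may depend arbitrarily on $N$.

**Theorem 4** *Suppose that $E\|x\|^2\le\beta$ for all $N$. The following are equivalent as $N\to\infty$.*

*(i) The Lévy distance between $\hat\mu_N$ and $\mu_N$ tends to zero in probability.*

*(ii) $Q=o(N)$ at the scale $\eta=1$.*

*(iii) There are sets $U_N$ with $P(x\in U_N)\to1$ and subspaces $V_N$ of dimension $o(N)$ such that, with $\Pi$ the projection onto $V_N^\perp$,*

$$N\,P\big(x,y\in U_N,\ |\langle x,\Pi y\rangle|>\varepsilon\big)\to0\qquad\text{for every }\varepsilon>0.$$

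In particular, (i) holds whenever $NP(|K_{12}|>\varepsilon)\to0$ for every $\varepsilon>0$.

**Proof** We write $a=\sqrt{w(x)}\,x$ and $a'=\sqrt{w(y)}\,y$. These vectors are bounded, and $\kappa=\langle a,A^{-1}a'\rangle$.

*(iii) implies (i).* Fix $L$. Replace $x$ by $\Pi x$ when $x\in U_N$ and $\|x\|^2\le L$, and by zero otherwise. By Lemma 1 and interlacing, this moves $\mu_N$, and $\hat\mu_N$ in expectation, by at most $\beta/L+o(1)$. As $L$ is arbitrary, we may assume that $\|x\|^2\le L$ and $NP(|\langle x,y\rangle|>\varepsilon)\to0$.

Fix $\eta$. Using $A^{-1}\preceq I/\eta$ in one factor of (4), and then (7),

$$\frac QN=NE\kappa^4\le\frac N\eta E\big[\langle a,a'\rangle\kappa^3\big]\le\frac{\varepsilon+LN\,P(|\langle x,y\rangle|>\varepsilon)}\eta.$$

So $Q=o(N)$ at every scale. Since $\theta^{1/10}D\le Q^{1/10}N^{9/10}$ and $\operatorname{var}h(K)\le N$, Theorem 3 shows that $(h(K)-D)/N\to0$ in probability for each $\eta$. The sequence $\mu_N$ is tight, so (i) follows from the continuity theorem for Stieltjes transforms, applied along subsequences.

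*(i) implies (ii).* Take $\eta=1$. The measures $E\hat\mu_N$ and $\mu_N$ have means at most $\beta$, so $\log(1+\lambda)$ is uniformly integrable. Then (i) and (14) give $\int_0^1E\psi(r_s)\,ds\to0$. For $s\le1/2$ we have $0<r_s\le2$, and on this range $\psi(r)\ge(r-1)^2/4$. Hence

$$\int_0^{1/2}e(s)\,ds=o(N).\tag{15}$$

We show that a large $Q$ forces $r_s$ to fluctuate. For $s\le1/2$, let $W(s)=NE(r_s(x)-1)^2$, which is at most $e(s)$. The dynamics of $r_s$ and (9) give

$$W'(s)=N^2E\Big[2(r_s(x)-1)\,q_s\Big(1-\frac1{r_s(y)}\Big)+\frac{q_s^2}{r_s(y)^2}\Big]\ge\frac{N^2}4Eq_s^2-4e(s).$$

The drift of $G_s$ has trace norm at most $4N$, and each jump has trace norm at most $2$. Since $\|G_s-I\|\le1$,

$$E\operatorname{tr}(G_s-I)^2\le E\|G_s-I\|_1\le6Ns.$$

Let $\kappa_s=\langle\xi(x),G_s\xi(y)\rangle$. By (7), $N^2E(\kappa_s-\kappa)^2\le6Ns$. Convexity gives $q_s^2=\kappa_s^4\ge\kappa^4-4|\kappa|\,|\kappa_s-\kappa|$, and so $N^2Eq_s^2\ge Q-10N\sqrt s$ by the Cauchy–Schwarz inequality. Integrating and using (15),

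$$e(s)\ge\frac s4\big(Q-10N\sqrt s\big)-o(N),$$

uniformly for $s\le1/2$. If $Q\ge cN$ along a subsequence, with $0<c\le1$, then $e(s)\ge scN/8-o(N)$ for $s\le(c/20)^2$. This contradicts (15).

*(ii) implies (iii).* Choose $L=L_N\to\infty$ with $L^8Q/N\to0$. Let $V_N$ be spanned by the eigenvectors of $A$ with eigenvalue above $L$. Then $\dim V_N\le N\beta/(L-1)$ and $\Pi\preceq LA^{-1}$. Let $U_N=\{\|x\|^2\le L-1\}$, on which $w\ge1/L$. By the monotonicity of (4),

$$NE\big[\langle x,\Pi y\rangle^41_{\{x,y\in U_N\}}\big]\le L^4NE\langle a,\Pi a'\rangle^4\le L^8Q/N\to0.$$

Markov's inequality gives (iii). ■

### 4.4 The Marchenko–Pastur law

For isotropic vectors, Theorem 4 leads to a statement in which Eq. (1) no longer appears.

**Theorem 5** *For each $p$, let $z,z',z_1,z_2,\dots$ be independent, identically distributed vectors in $\mathbb R^p$ with $Ezz^T=I$. Let $p/N\to\gamma\in(0,\infty)$. The eigenvalue distribution of $N^{-1}\sum_{i\le N}z_iz_i^T$ converges in probability to the Marchenko–Pastur law of ratio $\gamma$ if and only if*

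*(a) $\|z\|^2/p\to1$ in probability, and*

*(b) $p\,P(|\langle z,z'\rangle|>\varepsilon p)\to0$ for every $\varepsilon>0$.*

Chebyshev's inequality always bounds the expression in (b) by $\varepsilon^{-2}$, so (b) only asks that this $O(1)$ be $o(1)$. For example, if $z/\sqrt p$ is uniform on a union of $m$ mutually unbiased orthonormal bases, the law holds if and only if $m\to\infty$.

**Proof** Put $x=z/\sqrt N$ and $\gamma_N=p/N$, so that $NT=I$. Let $\pi_\gamma$ be the Marchenko–Pastur law with its mass at zero adjusted to describe the $N\times N$ Gram matrix. The constant $v=\int\eta/(\lambda+\eta)\,d\pi_{\gamma_N}$ satisfies the classical equation

$$\frac1v=1+\frac{\gamma_N}{\eta+v}.$$

Thus $v$ solves Eq. (1) when $z$ is uniform on the sphere of radius $\sqrt p$, and in that case $\mu_N=\pi_{\gamma_N}$.

Suppose first that (a) holds. Since $E\|z\|^2=p$, it holds in $L^1$. By (6),

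$$E|w-v|\le E\big|\|x\|^2-\gamma_N\big|\to0$$

for every $\eta$, so $\mu_N\to\pi_\gamma$. The Marchenko–Pastur law is therefore equivalent to condition (iii). Clearly (b) implies (iii). Conversely, by Chebyshev's inequality and isotropy,

$$NP(|\langle x,y\rangle|>2\varepsilon)\le NP\big(x,y\in U_N,\ |\langle x,\Pi y\rangle|>\varepsilon\big)+\frac{\dim V_N}{N\varepsilon^2}+\frac{E[\|x\|^21_{\{x\notin U_N\}}]}{2\varepsilon^2},$$

and under (iii) all three terms vanish.

It remains to show that the law implies (a). Take $\eta=1$. The value $J_1(v)$ depends on the distribution only through $T$. Applying (14) to the sphere therefore gives $J_1(v)=N\int\log(1+\lambda)\,d\pi_{\gamma_N}$. If the law holds, this equals $E\log\det(I+K)+o(N)$, which by (14) is at most $J_1(w)+o(N)$. So $E(w-v)^2\to0$ by (13).

Let $\underline w=\min(w,v)$. Since $A\preceq2I$, we have $\|x\|^2\le2/v$ on $\{w>v\}$, and hence $\|NT_w-NT_{\underline w}\|_1=o(N)$. Also

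$$h(NT_w)=NE[1-w]=N(1-v)+o(N)=h(vI)+o(N).$$

Now $NT_{\underline w}\preceq vI$, and $t/(1+t)$ has slope at least $1/4$ on $[0,1]$. It follows that $\|NT_w-vI\|_1=o(N)$. By isotropy,

$$E\Big|\ell_w(x)-\frac{\|x\|^2}{1+v}\Big|\le\frac1N\big\|A^{-1}-(1+v)^{-1}I\big\|_1\to0.$$

But $\ell_w-\gamma_N/(1+v)=1/w-1/v\to0$ in probability. This proves (a). ■

## 5 The critical rank

In Eq. (1), the weight $w$ is small where the sample is too sparse to resolve the functions that matter at scale $\eta$. This suggests that the Gram spectrum leaves the operator spectrum when the eigenfunctions reach beyond the data. We confirm this, eigenvalue by eigenvalue, in the Gaussian example of Bach and Jordan.

**Theorem 6** *Let the inputs be standard Gaussian on $\mathbb R$, and let the kernel be $\exp(-(t-t')^2/2\sigma^2)$ with $\sigma$ fixed. Let $\lambda_j$ be the eigenvalues of the integral operator, and put*

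$$k_0(N)=\sqrt{\tfrac14+\sigma^{-2}}\ \log N.$$

*For every $\varepsilon\in(0,1)$,*

$$\max_{j\le(1-\varepsilon)k_0(N)}\Big|\frac{\lambda_j(K)}{N\lambda_j}-1\Big|\to0\quad\text{in probability}.$$

*Moreover, there is $c_\varepsilon>0$, depending on $\varepsilon$ and $\sigma$, such that with probability tending to one,*

$$\lambda_j(K)\le e^{-c_\varepsilon j}\,N\lambda_j\qquad\text{for all }(1+\varepsilon)k_0(N)\le j\le N.$$

The proof, given in Appendix A, uses the explicit eigenfunctions and is independent of Sections 3 and 4.

## 6 Conclusions

We have shown that the spectrum of a Gram matrix is governed by a reweighted integral operator. The description is accurate up to a constant factor at every scale, and for the eigenvalue distribution we have identified exactly when it is asymptotically correct.

Equations with sample-dependent weights have a long history (Girko, 2001). They have been proved for elliptical distributions (El Karoui, 2009) and Gaussian mixtures (Benaych-Georges and Couillet, 2016), where quadratic forms concentrate given a known latent variable. Theorem 4 needs no latent structure. Asymptotic freeness over the diagonal (Au et al., 2021) is a related phenomenon for permutation-invariant matrices.

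The closest antecedent of Theorem 5 is Yaskov (2016), whose necessary and sufficient conditions are expressed through concentration of certain quadratic forms. Adamczak (2011) treats other classes with dependent entries. To our knowledge, a characterization through the laws of $\|z\|$ and $\langle z,z'\rangle$ alone is new.

Several of our techniques also have precedents. Leave-one-out bounds on leverage appear in Cohen et al. (2015). Cheng and Montanari (2024) interpolate between a deterministic operator and a sample by a martingale argument, using a scalar weight and concentration assumptions. Eq. (14) is a sum rule in the spirit of Guerra (2001). What removes the assumptions here is the combination of the pointwise weight, the tensor inequality (5) and the cancellation in (9).

Some questions remain open. We do not expect the exponent $1/10$ or the constant three to be optimal. Our general results concern eigenvalue counts and leverage scores, and do not control extreme eigenvalues. Finally, when the Lindeberg condition fails, it would be interesting to classify the possible limits, as infinitely divisible laws do for sums of independent variables.

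## A Proof of Theorem 6

Put $a=1/4$, $b=1/(2\sigma^2)$, $c=\sqrt{a^2+2ab}$ and $\rho=(a+b-c)/b$, so that $k_0=2c\log N$. Denote the inputs by $t_i$ and their density by $p$. The eigenvalues are $\lambda_j=(1-\rho)\rho^{j-1}$. The orthonormal eigenfunctions satisfy

$$\phi_j(t)^2p(t)=\sqrt{2c}\;\chi_{j-1}(\sqrt{2c}\,t)^2,$$

where the $\chi_j$ are the normalized Hermite functions (Rasmussen and Williams, 2006, Section 4.3.1).

### A.1 Below the critical rank

Let $n=\lfloor(1-\varepsilon/2)k_0\rfloor$. For small $\tau>0$, put $u=(1-\tau)/(1+\tau)$ and $\alpha=4c\tau<1$. Mehler's formula gives

$$\sum_ju^j\phi_j(t)^2=C_\tau e^{(1-\alpha)t^2/2}.$$

Hence $E|\phi_j\phi_l|^{1+\alpha}\le C'_\tau u^{-n(1+\alpha)}$ for $j,l\le n$.

Let $\Psi$ be the $n\times n$ matrix with entries $N^{-1}\sum_i\phi_j(t_i)\phi_l(t_i)$. Independent centered variables satisfy $E|\sum Z_i|^{1+\alpha}\le2\sum E|Z_i|^{1+\alpha}$ (von Bahr and Esseen, 1965). So each entry of $\Psi-I$ has a moment of order $1+\alpha$ that is $O(N^{-\alpha}u^{-n(1+\alpha)})$. Since $\log(1/u)=2\tau+O(\tau^3)$, this is a negative power of $N$ when $\tau$ is small enough. As $n=O(\log N)$, we get $\|\Psi-I\|\to0$ in probability.

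Split the Mercer expansion after $n$ terms, writing $K=K'+K''$ with both parts positive semidefinite. The nonzero eigenvalues of $K'$ are those of $N\Lambda^{1/2}\Psi\Lambda^{1/2}$, where $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$. They lie within a factor $1\pm\|\Psi-I\|$ of $N\lambda_j$. Moreover, $E\operatorname{tr}K''=N\rho^n=o(N\lambda_j)$ uniformly for $j\le(1-\varepsilon)k_0$. Weyl's inequality proves the first claim.

### A.2 Above the critical rank

We construct a subspace of small codimension whose elements are small on the sample.

Let $R=c^{-1/2}$ and write $z=R(\omega+\omega^{-1})/2$ with $|\omega|\ge1$. Let $\Omega$ be the interior of the ellipse $|\omega|=\rho^{-1/2}$. The semicircle law $\nu$ on $[-R,R]$ has logarithmic potential

$$U(z)=\int\log|z-t|\,d\nu(t)=\log(R|\omega|/2)+\tfrac12\operatorname{Re}\omega^{-2}.$$

Define

$$W(z)=2U(z)+2(a-c)\operatorname{Re}z^2+1+\log(4\rho/R^2).$$

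On $[-R,R]$, substitution gives $W(t)=t^2/2+\log\rho$. On $\partial\Omega$, using $\rho+\rho^{-1}=2(a+b)/b$, we find

$$W(z)=\frac ac\big(1-\cos(2\arg\omega)\big)=4b(\operatorname{Im}z)^2.$$

Let $g$ be the Green function of $\Omega$, and write $g\nu=\int g(\cdot,t)\,d\nu(t)$. Then $W+2g\nu$ is the harmonic extension to $\Omega$ of the boundary values $4b(\operatorname{Im}z)^2$.

Now let $I=[-R/\sqrt{1+\varepsilon},R/\sqrt{1+\varepsilon}]$, and let $\nu'$ be the balayage of $\nu$ onto $I$ in $\Omega$ (Armitage and Gardiner, 2001). This is the distribution of the point at which Brownian motion, started from $\nu$ and killed on $\partial\Omega$, first hits $I$. Since every point of a segment is regular, $g\nu'=g\nu$ on $I$. Since $\nu$ charges $\Omega\setminus I$, the mass of $\nu'$ is $1-2\delta$ for some $\delta>0$.

For each $n$, choose $m=\lceil(1-2\delta)n\rceil$ distinct points $\zeta_l\in I$ so that $n^{-1}\sum_l\delta_{\zeta_l}\to\nu'$ weakly. The function $g$ is nonnegative and lower semicontinuous, and $g\nu$ is continuous. Therefore

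$$\frac1n\sum_lg(\cdot,\zeta_l)\ge g\nu-o(1)\qquad\text{uniformly on }I.$$

Every $f$ in the unit ball of the reproducing kernel Hilbert space is entire, with $|f(z)|^2\le e^{4b(\operatorname{Im}z)^2}$. If $f$ vanishes at all the points $\sqrt n\,\zeta_l$, the maximum principle gives

$$\frac1n\log|f(\sqrt n\,z)|^2+\frac2n\sum_lg(z,\zeta_l)\le W(z)+2g\nu(z)\qquad\text{in }\Omega.$$

It follows that $f(t)^2\le\rho^ne^{o(n)}e^{t^2/2}$ for $t\in\sqrt n\,I$, uniformly over such $f$.

With probability tending to one, $\max_i|t_i|\le\sqrt{2\log N}$ and $\sum_ie^{t_i^2/2}\le N\log N$. The second bound follows from Markov's inequality after truncating at $\sqrt{2\log N}$. On this event, the sample lies in $\sqrt n\,I$ for every $n\ge(1+\varepsilon)k_0$. Applying the Courant–Fischer theorem to the quadratic form $\sum_if(t_i)^2$ gives

$$\lambda_{m+1}(K)\le N\rho^ne^{o(n)}$$

for all these $n$. Given $j\ge(1+\varepsilon)k_0$, take $n=\lceil j/(1-\delta)\rceil$. Then $m+1\le j$ for large $N$, and so $\lambda_j(K)\le N\rho^{j/(1-\delta)}e^{o(j)}$. This proves the second claim. ■
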